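# Exact Worst-Case Stability Threshold for Single- and Three-Phase Droop Inverters on Unloaded Unbalanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a balanced droop-controlled microgrid can be assessed by comparing the largest eigenvalue $\mu$ of a gain-weighted Laplacian matrix with a topology-independent threshold. This paper determines the corresponding threshold for multi-conductor RL networks with any mix of single-phase and three-phase inverters. We use the time-periodic waveform model, linearized at no load and not averaged. Gains, filter time constants and $R/X$ ratios may all be non-uniform. Under explicit restrictions (slow first-order filters, moderate voltage droop, and $R/X$ bounded above and below), every such system is stable if
$$\mu<\frac{2\rho}{1+\rho T}\Big(1+\frac{T^2}{(1+\rho T)^2}\Big),$$
where $\rho$ is the upper bound on $R/X$ and $T=\omega_0\tau$ belongs to the slowest filter. This constant cannot be increased. It equals $0.2208$ for the parameters that give $0.826$ in the balanced theory, and it decays as $1/T$, which limits virtual inertia. For wye-connected feeders with uniform $R/X$ and a common filter, we obtain the sharp coefficient of this decay as a function of the coupling between phases. Finally, the decay disappears for filters of gain at most one whose phase stays strictly inside the smallest impedance angle of the network.

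## I. Introduction

Grid-forming inverters are being installed ever deeper in distribution systems. There, many units are single-phase, laterals carry one or two phases, and the phases are coupled through mutual inductances and a shared neutral. A rule for choosing droop gains should remain valid under these conditions.

For balanced systems the problem is well studied. Large droop gains and short lines cause oscillations [2], and line dynamics must be retained to predict them [3]. Gorbunov, Peng, Bialek and Vorobev [1] showed that a microgrid with uniform parameters splits into two-bus equivalents, so that one Laplacian eigenvalue decides its stability. They computed a worst-case threshold of $0.826$, supported it by sampling for non-uniform parameters, and derived convex regions of admissible gains. Later certificates use loop shifting [4], gain and phase [5], or frequency-dependent multipliers [6], [7]. These works rely on a balanced model that is time-invariant in the $dq$ frame.

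Less is known without balance. In [8], sufficient conditions are derived for three-phase inverters from a reduced dynamic-phasor model. Mixed single- and three-phase systems are treated in [9] with a quasi-steady-state network. Self-balancing of three delta-connected inverters is studied in [10], and an impedance model of a droop inverter on an unbalanced grid is developed in [11]. To our knowledge, no exact topology-independent threshold has been published for the waveform model. The difficulty is that the linearization is time-periodic, so each mode couples infinitely many harmonics and the decomposition of [1] is unavailable.

We solve this problem at the no-load operating point, which also underlies the theory in [1]. An oscillation of the inverter angles produces two current sidebands. In a balanced network, their resistive contributions to the power cancel to leading order. An unbalanced network can block the upper sideband and conduct the lower one, and we prove that this is the worst case. The contributions are as follows:

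1. In Section III we find the exact threshold over all RL networks and all mixes of inverters within the parameter ranges (8). It is attained by a network of nine identical conductors.
2. In Sections IV-A and IV-B we derive convex stability regions that survive the opening of any conductors. For a common filter we also give a certificate based on power-flow data. It yields the sharp large-inertia threshold for wye-connected feeders with uniform $R/X$.
3. In Section IV-C we identify the critical filter phase lag that separates thresholds independent of the filter time scale from thresholds of order at most $1/T$.

The tools are classical: harmonic expansion of periodic systems [12], Tellegen's identity at each frequency [13], and a homotopy combined with multipliers, as in [6], [7]. The new steps are a sign property of the double-frequency ripple and a choice of multipliers that loses nothing.

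## II. Modeling Approach

Time is measured in radians of the nominal frequency $\omega_0$, so a filter time constant $\tau_k$ becomes $T_k=\omega_0\tau_k$. We write $\|z\|_A^2=z^*Az$ and $\zeta=e^{2\pi j/3}$. A bar denotes entrywise conjugation.

### A. Loop representation of the network dynamics

The network may have any number of conductors, any topology, and any mutual coupling. Let $i$ be the vector of independent loop currents, and let $X\succ0$ and $R$ be the real symmetric loop reactance and resistance matrices. We assume
$$\rho_-X\preceq R\preceq\rho_+X,\qquad 0<\rho_-\le\rho_+ .\tag{1}$$
This holds whenever the matrices of each line satisfy the same bounds. Put $\rho_0=\min(1,\rho_-)$.

Each of the $v$ inverters is a controlled voltage source. Inverter $k$ adds $\sqrt2\,V_k\operatorname{Re}(c_ke^{j(t+\theta_k)})$ to the loop voltages, where $c_k$ describes its connection:

- For a single-phase unit with nominal phase $\varphi_k$, $c_k$ is $e^{j\varphi_k}$ times the loop incidence vector of its source.
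- For a three-phase unit whose sources have incidence vectors $d_0,d_1,d_2$, we have $c_k=3^{-1/2}\sum_p\zeta^{-p}d_p$.

The inverter measures its instantaneous power $P_k$. It obtains $Q_k$ in the same way, with its internal voltage retarded by $90^\circ$. Stiff voltage sources are also allowed.

At no load the nominal voltages sum to zero around every loop. Let $\Gamma=[c_1,\dots,c_v]$, and let $V,\theta$ now denote deviations. The exact linearization is
$$\begin{aligned}
X\dot i+Ri&=\sqrt2\operatorname{Re}\big[\Gamma(V+j\theta)e^{jt}\big],\qquad P-jQ=\sqrt2\,e^{-jt}\,\Gamma^*i,\\
\dot\theta_k&=-m_kf_k(s)P_k,\qquad V_k=-n_kf_k(s)Q_k .
\end{aligned}\tag{2}$$
The gains satisfy $m_k>0$ and $0\le n_k\le\kappa m_k$, and form diagonal matrices $M,N$. The filters are $f_k=1/(1+T_ks)$. The present section and Section IV-C also allow any stable proper real-rational $f_k$ with $f_k(0)=1$.

Define
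$$\mathcal B=\Gamma^*X^{-1}\Gamma,\qquad \mu=\lambda_{\max}(M\mathcal B).$$
For a balanced network, $\mathcal B$ is the Kron-reduced Laplacian with weights $1/X^{e}$, so $\mu$ is the eigenvalue used in [1]. In general $\mathcal B$ is complex Hermitian. We exclude the trivial case $\mu=0$. By definition,
$$\|\Gamma^*i\|_M\le\sqrt\mu\,\|i\|_X,\qquad \|\Gamma u\|_{X^{-1}}\le\sqrt\mu\,\|u\|_{M^{-1}},\tag{3}$$
and the same bounds hold for $\bar\Gamma$.

Constant angle shifts in $\mathcal N=\{\vartheta\in\mathbb R^v:\Gamma\vartheta=0\}$ drive no current. We call (2) **stable** if every solution converges exponentially to such a shift.

For constant $\theta$ and $V=0$, the mean steady-state power is $K\theta$, where
$$K=\tfrac12\big[\Gamma^*(X-jR)^{-1}\Gamma+\Gamma^T(X+jR)^{-1}\bar\Gamma\big].$$
This is the power-flow Jacobian $\partial P/\partial\theta$. It is real but need not be symmetric. For complex $\theta$, put $i^0_+=(X-jR)^{-1}\Gamma\theta$ and $i^0_-=(X+jR)^{-1}\bar\Gamma\theta$. Then
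$$2\,\theta^*K\theta=(i^0_+)^*(X+jR)\,i^0_++(i^0_-)^*(X-jR)\,i^0_- .\tag{4}$$

### B. Harmonic representation

A **sustained oscillation** of frequency $\omega\in[0,1]$ is a solution of the complexified system (2) with $i\not\equiv0$ and
$$\sqrt2\,i=\sum_{\nu\in\omega+1+2\mathbb Z}i_\nu e^{j\nu t},\qquad \theta=\sum_{\eta\in\omega+2\mathbb Z}\theta_\eta e^{j\eta t},$$
where $V,P,Q$ are expanded like $\theta$.

**Lemma II.1.** *Suppose that for every $\epsilon\in(0,1]$ the system with gains $\epsilon M,\epsilon N$ has no sustained oscillation. Then (2) is stable.*

The proof is in Appendix A. All sufficient conditions below are preserved when the gains are scaled down, so it is enough to exclude sustained oscillations.

Put $u^\pm_\eta=\theta_\eta\mp jV_\eta$ and $I^\pm_\eta=P_\eta\mp jQ_\eta$. Then (2) becomes
$$(\nu X-jR)\,i_\nu=\Gamma u^+_{\nu-1}-\bar\Gamma u^-_{\nu+1},\qquad I^+_\eta=\Gamma^*i_{\eta+1},\qquad I^-_\eta=\Gamma^Ti_{\eta-1},\tag{5}$$
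and, for $\eta\ne0$,
$$u^\pm_\eta=-S_\eta I^\pm_\eta-D_\eta I^\mp_\eta .\tag{6}$$
Here $S_\eta$ and $D_\eta$ are diagonal, with entries $\tfrac12f_k(j\eta)\big(m_k/(j\eta)\pm n_k\big)$, the upper sign for $S_\eta$. Corresponding entries have equal modulus.

Let $A_\nu=\|i_\nu\|_X$ and $\gamma_\eta=\mu\max_k|S_{\eta,k}|/m_k$. By (3), the terms $\Gamma u^+_\eta$ and $\bar\Gamma u^-_\eta$ have $X^{-1}$-norm at most $\gamma_\eta(A_{\eta-1}+A_{\eta+1})$. Hence, for $\nu\ne\pm1$,
$$\max(|\nu|,\rho_-)\,A_\nu\le\gamma_{\nu-1}(A_{\nu-2}+A_\nu)+\gamma_{\nu+1}(A_\nu+A_{\nu+2}).\tag{7}$$

## III. Reduction to a Single-Sideband Equivalent

Define
$$\mu_\Delta(T,\rho)=\frac{2\rho}{1+\rho T}\Big(1+\frac{T^2}{(1+\rho T)^2}\Big).$$

**Theorem III.1.** *Fix $T_-\le T_+$, $\rho_\pm$ and $\kappa$, and put $\mu_*=\mu_\Delta(T_+,\rho_+)$. Suppose that*
$$T_-\ge5,\qquad \frac9{T_-}\le\rho_+\le\frac{T_-}2,\qquad \kappa\le\frac{T_--1}2,\qquad \mu_*\sqrt{2+\kappa^2}\le2\rho_0 .\tag{8}$$
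*Consider all systems (2) that satisfy (1) and have first-order filters with $T_k\in[T_-,T_+]$.*

*(a) Every such system with $\mu<\mu_*$ is stable.*

*(b) For every value $\mu\ge\mu_*$ there is such a system that is not stable. If $\mu>\mu_*$, it has an exponentially growing mode.*

### A. The worst-case network

*Proof of (b).* Take three identical three-phase inverters and three stiff three-phase sources, each set indexed by $\mathbb Z_3$, all with floating neutrals. Join phase $p$ of inverter $k$ to phase $p$ of source $k+p$ by one conductor with reactance $X_0$ and resistance $\rho X_0$.

The admissible currents $i(k,p)$ are the vectors orthogonal to all functions of $k$ alone and all functions of $k+p$ alone. The inverter pattern $(\zeta^{rk})_k$ produces the conductor voltages $3^{-1/2}\zeta^{rk-p}$. For $r=0,1$ this vector is admissible. For $r=2$ it is a function of $k+p$ and drives no current.

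Thus $\mathcal B$ has eigenvalues $1/X_0,\,1/X_0,\,0$ on these three patterns, and $\mu=m/X_0$. Since $\sum_p\zeta^{-2p}=0$, we also have $\Gamma^TX^{-1}\Gamma=0$. The periodic terms therefore drop out of the equations for $I^\pm=P\mp jQ$:
$$\dot I^++(\rho+j)I^+=\mathcal B(V+j\theta),\qquad \dot I^-+(\rho-j)I^-=\bar{\mathcal B}(V-j\theta).$$

On the pattern $r=2$, $\mathcal B$ vanishes while $\bar{\mathcal B}$ equals $1/X_0$. Only the lower sideband conducts. With $\beta=n/X_0$, this gives modes satisfying
$$2s(1+Ts)\big(1+j(\rho+s)\big)+\mu+\beta s=0 .\tag{9}$$
Separating real and imaginary parts shows that (9) has a root $s=j\omega$ exactly when
$$\omega=\frac{1+\beta/2}{1+\rho T},\qquad \mu=2\omega\big(\rho+T\omega(1-\omega)\big).\tag{10}$$

For fixed $\beta$ this happens at a single value of $\mu$. As $\mu\to\infty$ we have $s^3\sim j\mu/(2T)$, so one root has argument tending to $\pi/6$. By continuity, there is a root in the open right half-plane for every $\mu$ above the value in (10). For $\beta=0$, $T=T_+$ and $\rho=\rho_+$, that value is $\mu_*$. ∎

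Replacing the stiff sources by inverters with small gains changes $\mu$ and the unstable Floquet multiplier arbitrarily little. Hence $\mu_*$ cannot be increased for islanded systems either.

### B. Elimination of the ripple

In this subsection we assume only
$$T_k\ge T_-\ge5,\qquad \kappa\le(T_--1)/2,\qquad \mu\sqrt{2+\kappa^2}\le2\rho_0 .\tag{11}$$
For a sustained oscillation, write $w_\pm=A_{\omega\pm1}^2$ and omit the index $\eta=\omega$. The next lemma says that all the remaining harmonics together can only add reactance and remove part of the resistance.

**Lemma III.2.** *Under (11), every sustained oscillation has $\omega<0.8$, $A_{\omega\pm3}\le A_{\omega\pm1}$ and $w_++w_->0$. Moreover,*
$$(I^\pm)^*u^\pm=z_\pm w_\pm,\qquad z_\pm=\xi_\pm\mp jr_\pm,\tag{12}$$
*for some $\xi_\pm\ge1\pm\omega$ and $r_\pm\in[\rho_-/2,\rho_+]$.*

The proof is in Appendix B. Adding the two identities (12) gives
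$$z_+w_++z_-w_-=2P^*\theta+2Q^*V .\tag{13}$$
The voltage droop law gives
$$Q^*V=-(1-jx')W,\qquad W=\sum_k\frac{n_k|Q_k|^2}{1+\omega^2T_k^2},\qquad \|V\|^2_{M^{-1}}\le\kappa W,$$
for some $x'\ge0$. The left side of (13) has positive real part, so $P^*\theta\ne0$. Since $m_kP_k=-j\omega(1+j\omega T_k)\theta_k$, it follows that $\omega>0$ and $\theta\ne0$.

Normalize $\|\theta\|_{M^{-1}}=1$. Define the effective time constant of the oscillation by
$$T=\sum_kT_k|\theta_k|^2/m_k,\qquad x=\omega T .$$
Then $T$ is a weighted mean of the $T_k$, and $P^*\theta=\omega(x+j)$.

Put $p_\pm=(I^\pm)^*\theta$ and $q_\pm=\mp j(I^\pm)^*V$. Using (3), we have reduced the whole network to the scalar relations
$$\begin{gathered}
z_\pm w_\pm=p_\pm+q_\pm,\qquad p_++p_-=2\omega(x+j),\qquad q_++q_-=-2(1-jx')W,\\
|p_\pm|^2\le\mu w_\pm,\qquad |q_+|^2\le\kappa\mu\,w_+W .
\end{gathered}\tag{14}$$

The real part of (13) gives $(1+\omega)w_++(1-\omega)w_-\le2\omega x$. By the Cauchy–Schwarz inequality,
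$$4\omega^2(1+x^2)=|p_++p_-|^2\le\mu\big(\sqrt{w_+}+\sqrt{w_-}\big)^2\le\frac{4\mu\omega x}{1-\omega^2}.$$
Therefore
$$(1-\omega^2)(1+x^2)\le\mu T .\tag{15}$$

### C. Proof of the certificate

*Proof of Theorem III.1(a).* Suppose that a sustained oscillation exists. Conditions (11) hold, so (14) and (15) apply.

*Step 1: a weighted sum of the two sidebands.* Let $g=1+jx$, and let $b$ be either $0$ or $\min(x,1/x)$. Set
$$\pi_\pm=g(1\pm jb)=(1\mp bx)+j(x\pm b).$$
Since $g(p_++p_-)=2j\omega|g|^2$,
$$\operatorname{Re}(\pi_+p_++\pi_-p_-)=\operatorname{Re}\big[\pi_+(p_++p_-)-2jbg\,p_-\big]\le2b\big(|g||p_-|-\omega|g|^2\big)\le\frac{b\mu}{2\omega}\,w_- .$$
Since $b\le x$ and $x'\ge0$,
$$\begin{aligned}
\operatorname{Re}(\pi_+q_++\pi_-q_-)&=\operatorname{Re}\big[\pi_-(q_++q_-)+2jbg\,q_+\big]\\
&\le-2(1+bx)W+2b|g|\sqrt{\kappa\mu w_+W}\\
&\le\frac{b^2|g|^2}{2(1+bx)}\,\kappa\mu w_+=\frac{b(x+b)}4\,\kappa\mu w_+ .
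\end{aligned}$$
The last equality holds for each of $b=0,\,x,\,1/x$.

We have $b\le1$, $bx\le1$ and $\kappa\mu<2\rho_-$. Lemma III.2 therefore gives
$$\operatorname{Re}\pi_+z_+\ge\frac{(x+b)\rho_-}2>\frac{b(x+b)}4\kappa\mu,\qquad \operatorname{Re}\pi_-z_-\ge(1+bx)(1-\omega)-(x-b)\rho_+ .$$
Multiply the identities $z_\pm w_\pm=p_\pm+q_\pm$ by $\pi_\pm$, add them, and take real parts. As $w_++w_->0$, we must have
$$(1+bx)(1-\omega)-(x-b)\rho_+\le\frac{b\mu}{2\omega}.\tag{16}$$

*Step 2: no frequency satisfies both (15) and (16).* Put
$$a=\frac1{1+\rho_+T},\qquad y=aT,\qquad h=(1-a)(1+y^2),\qquad x_1=\sqrt{1+(2-a)y^2}.$$
Conditions (8) imply
$$a\le0.1,\qquad y=\frac{1-a}{\rho_+}\ge\frac{1.8}T,\qquad \frac1{T^2}\le\frac59\,a .$$
The function $\mu_\Delta(T,\rho_+)=2h/T=2a\big(\rho_++(1-a)^2/\rho_+\big)$ increases with $a$ in this range, so it decreases with $T$. Hence $\mu T<2h$. Four cases cover all $x>0$.

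*Case 1: $x<y$.* With $b=0$, (16) reads $1-x/y\le0$, which is false.

*Case 2: $y\le x\le1$.* With $b=x$, (16) gives $(1+x^2)(1-x/T)<h$. The left side equals $h$ at $x=y$. Its derivative on $[y,1]$ is
$$2x-(1+3x^2)/T\ge1.4x-1/T>0,$$
a contradiction.

*Case 3: $\max(1,y)\le x\le x_1$.* With $b=1/x$, (16) gives
$$2x^2(1-\omega)-x(x^2-1)\rho_+-h<0 .$$
Substitute $\omega=ax/y$ and $\rho_+=(1-a)/y$. The left side factors as $(x/y-1)\Phi(x)$, where
$$\Phi(x)=(1-a)(1+xy+y^2)-(1+a)x^2 .$$
The function $\Phi$ is concave and $\Phi(0)>0$. Also,
$$\Phi(x_1)/y=(1-a)x_1-2/T-(1+2a-a^2)y\ge0.9x_1-2/T-1.2y .$$
This is positive, because
$$(2/T+1.2y)^2=4/T^2+4.8a+1.44y^2\le0.64+1.44y^2<0.81(1+1.9y^2)\le0.81x_1^2 .$$
So $\Phi>0$ on $[0,x_1]$, a contradiction.

*Case 4: $x\ge x_1$.* For fixed $T$, the left side of (15) is concave in $\omega^2$. At $x=x_1$ we have $\omega^2\le T^{-2}+2a^2$, and the left side exceeds $2h$ by at least
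$$2a+ay^2-2(T^{-2}+2a^2)(1+y^2)=2a-2T^{-2}-6a^2+(a-4a^2)y^2>0 .$$
At $\omega=0.8$ it equals $0.36(1+0.64T^2)\ge2+0.02T^2\ge2h$. It is therefore at least $2h$ for $x_1/T\le\omega\le0.8$, contradicting (15).

No sustained oscillation exists, and Lemma II.1 completes the proof. ∎

## IV. Stability Regions and the Inertia Limit

### A. Stability regions of individual inverters

**Corollary IV.1.** *Assume the hypotheses of Theorem III.1.*

*(a) The set*
$$\mathcal G=\{(m,n):\ m_k>0,\ \ 0\le n_k\le\kappa m_k,\ \ \lambda_{\max}(\mathcal B^{1/2}M\mathcal B^{1/2})<\mu_*\}$$
*is convex. Gains in $\mathcal G$ give a stable system, also after any set of conductors has been opened.*

*(b) Suppose that the network includes an uncoupled series reactance $X^c_k$ in each phase of inverter $k$. Then the local rule $m_k<\mu_*X_k^c$ guarantees stability, and its constant cannot be increased.*

*Proof.* The largest eigenvalue of a Hermitian matrix depending linearly on $m$ is convex. Next,
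$$u^*\mathcal Bu=\max_i\big(2\operatorname{Re}\,i^*\Gamma u-i^*Xi\big).$$
Opening conductors restricts $i$ to a subspace. This preserves (1) and can only decrease $\mathcal B$, which proves (a).

For (b), $\sum_kX_k^c|c_k^*i|^2\le i^*Xi$, so $\mu\le\max_km_k/X^c_k$. Sharpness follows by regarding the conductors of Section III-A as the series reactances. ∎

As $T\to\infty$, $\mu_\Delta\sim2(1+\rho^{-2})/T$. At fixed droop, the time constant $T$ is proportional to the virtual inertia. The theorem therefore bounds the inertia that can be guaranteed safe.

### B. Networks with limited coupling between phases

A given feeder may be far from the worst case. We measure its asymmetry by
$$\sigma=\sup\frac{(\operatorname{Im}\theta^*K\theta)^2}{(\operatorname{Re}\theta^*K\theta)\,\|\theta\|^2_{M^{-1}}},$$
over complex $\theta$ with $\operatorname{Re}\theta^*K\theta>0$. For a balanced network $\sigma=0$. The analogous ratio for eigenvalues is familiar from second-order consensus on directed graphs [14]; see [15] for related asymmetry ratios. The following bound holds for the unaveraged model, uniformly in its size.

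**Theorem IV.2.** *Let $T_k=T\ge5$ for all $k$, let $\kappa\le(T-1)/2$, and put $\Lambda=(1+\kappa)\mu$. If $\Lambda\le\rho_-$ and*
$$\sqrt{\sigma T}+4\Lambda\le1,$$
*then (2) is stable.*

We need a comparison with the static network, proved in Appendix C for general filters.

**Lemma IV.3.** *Suppose that a sustained oscillation has $w_++w_->0$, $A_{\omega\pm3}\le A_{\omega\pm1}$ and*
$$\delta:=\omega+\kappa\mu\max_k|f_k(j\omega)|+2\max(\gamma_{\omega-2},\gamma_{\omega+2})<1 .$$
*Then $\lambda=\theta^*K\theta$ has $\operatorname{Re}\lambda>0$, and $|\theta^*P-\lambda|\le\delta'\operatorname{Re}\lambda$, where $\delta'=\delta/(1-\delta)$.*

*Proof of Theorem IV.2.* Conditions (11) hold, so a sustained oscillation satisfies (15). Since $1+x^2\ge2x$, we get $2\omega(1-\omega^2)\le\mu\le1/4$. Together with $\omega<0.8$, this forces $\omega<0.2$. Hence $\omega\le0.53\mu$, and (15) also gives $\omega x\le1.05\mu$.

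Furthermore, $\gamma_{\omega\pm2}\le\Lambda/(3.6T)$ and $|f_k(j\omega)|\le\min(1,1/x)$. It follows that both $\delta$ and $\delta x$ are at most $1.2\Lambda\le0.3$. Thus $\delta'(1+x)<4\Lambda$.

Apply Lemma IV.3 to $\theta^*P=\omega(x-j)$. The real and imaginary parts give
$$(1-\delta')\operatorname{Re}\lambda\le T\omega^2,\qquad \omega\le\sqrt{\sigma\operatorname{Re}\lambda}+\delta'\operatorname{Re}\lambda .$$
Eliminating $\operatorname{Re}\lambda$ yields $1\le\sqrt{\sigma T}+\delta'(1+x)$, a contradiction. ∎

Now consider **wye-connected feeders** of arbitrary topology. Every source is connected between a phase and the common neutral reference, and lines join like phases. Each line has one, two or three phases, with phase matrices satisfying
$$R_e=\rho X_e,\qquad \lambda_{\max}(X_e)\le\chi\,\lambda_{\min}(X_e).$$
For a typical transposed line, $\chi$ is the ratio of zero-sequence to positive-sequence reactance.

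**Corollary IV.4.** *Fix $\rho>0$, $\kappa\ge0$ and $\chi>1$. Let $\mu_\chi(T)$ be the largest number such that all these feeders, with common time constant $T$ and $\mu<\mu_\chi(T)$, are stable. Then*
$$\lim_{T\to\infty}T\mu_\chi(T)=c:=2\big(1+\rho^{-2}\big)\frac{\chi(\chi+1)}{(\chi-1)^2}.$$

*Proof.* Replace each $X_e$ by $\lambda_{\min}(X_e)$ times the identity. The phases decouple, and the resulting matrix $\mathcal B^0$ is real. Both $\mathcal B$ and $\bar{\mathcal B}$ lie between $\mathcal B^0/\chi$ and $\mathcal B^0$.

For $\|\theta\|_{M^{-1}}=1$, the numbers $t_+=\theta^*\mathcal B\theta$ and $t_-=\theta^*\bar{\mathcal B}\theta$ are therefore at most $\mu$ and within a factor $\chi$ of each other. Since
$$\theta^*K\theta=\frac{t_++t_-+j\rho(t_+-t_-)}{2(1+\rho^2)},\tag{17}$$
we obtain $\sigma\le\mu/c$. Theorem IV.2 gives $\liminf T\mu_\chi\ge c$.

Conversely, take one transposed line with sequence ratio $\chi$, three equal single-phase inverters at each end, and $N=0$. Let $\theta$ be proportional to $(\zeta^{-p})_p$, with opposite signs at the two ends. It is an eigenvector of $\mathcal B$ and of $\bar{\mathcal B}$, with $t_+=\mu$ and $t_-=\mu/\chi$. By (17), $MK$ has an eigenvalue $\lambda$ with $(\operatorname{Im}\lambda)^2/\operatorname{Re}\lambda=\mu/c$.

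Fix $\mu T>c$ and let $T\to\infty$. With $\varpi=T\dot\theta$, the droop law reads
$$\dot\theta=\varpi/T,\qquad \dot\varpi=-(\varpi+TMP)/T,$$
where $TM$ is fixed. The perturbation formula of Appendix A, with parameter $1/T$, gives Floquet multipliers $1+2\pi s/T+o(1/T)$, where $s^2+s+T\lambda=0$. One root has positive real part because $T(\operatorname{Im}\lambda)^2>\operatorname{Re}\lambda$. Hence $\limsup T\mu_\chi\le c$. ∎

### C. Filters that remove the inertia limit

Let $\psi_0=\arctan(1/\rho_+)$ be the smallest impedance angle permitted by (1).

**Theorem IV.5.** *Let all filters be stable, proper and real-rational, with value $1$ at $s=0$.*

*(a) Suppose that $|f_k(j\omega)|\le1$ for all $\omega$. Suppose also that $f_k(j\omega)\ne0$ and $|\arg f_k(j\omega)|\le\psi<\psi_0$ for $0\le\omega\le1$. Then (2) is stable whenever*
$$(1+\kappa)\mu\le\tfrac1{10}\,\rho_0\sin(\psi_0-\psi).$$

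*(b) Suppose that $f$ has no zero on the segment $[0,jx_0]$ and that its continuous phase lag at $jx_0$ exceeds $\psi_0$. Then for every $T>x_0$ there is a system with filters $f(Ts)$, $N=0$ and $\mu\le C/T$ that is not stable. The constant $C$ does not depend on $T$.*

*Proof.* (a) Put $d=\sin(\psi_0-\psi)$ and $\Lambda=(1+\kappa)\mu$. Then $\gamma_\eta\le\frac12\Lambda\max(1,1/|\eta|)$.

If a sustained oscillation has $\omega>d/5$, then all $\gamma_\eta<\rho_-/4$, which contradicts (7) at the largest $A_\nu$. So $\omega\le d/5$. Since $\gamma_\eta<1/4$ for $\eta\ne\omega$, Step 1 of Appendix B applies. Lemma IV.3 then holds with $\delta\le d/5+2\Lambda\le0.4d$, so $\delta'<d$.

By (4), $|\arg\lambda|\le\pi/2-\psi_0$. Hence $\theta^*P\ne0$ and $|\arg\theta^*P|<\pi/2-\psi$. On the other hand,
$$\theta^*P=-j\omega\sum_k\frac{|\theta_k|^2}{m_kf_k(j\omega)}$$
is zero or has argument within $\psi$ of $-\pi/2$. This is a contradiction.

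(b) The network of Section III-A, with $\rho=\rho_+$, oscillates at $\omega=x/T$ if
$$\mu f(jx)=2\omega\big(\rho_+-j(1-\omega)\big).$$
The lag of the bracket equals $\psi_0$ at $x=0$ and decreases with $x$. The lag of $f$ goes from $0$ to more than $\psi_0$. The two therefore agree at some $x\in(0,x_0)$. Matching moduli gives
$$\mu\le\frac{2x_0\sqrt{1+\rho_+^2}}{T\,\min_{0\le x\le x_0}|f(jx)|}.\qquad∎$$

Phase lead was proposed in [16] to compensate line dynamics in balanced grids. Theorem IV.5 gives the amount needed in unbalanced ones. The filter $(1+f_\infty Ts)/(1+Ts)$, with $0<f_\infty\le1$, has maximal lag $\pi/2-2\arctan\sqrt{f_\infty}$. Its worst-case threshold is thus bounded away from zero, uniformly in $T$, if
$$f_\infty>\frac{\sqrt{1+\rho_+^2}-1}{\sqrt{1+\rho_+^2}+1},\tag{18}$$
and it is $O(1/T)$ if the opposite strict inequality holds.

## V. Numerical Illustration

The values below are evaluated from the formulas above; no simulations are involved.

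The parameters of [1] are $T=10$, $R/X\in[0.4,2.5]$ and $\kappa=10/3$. They satisfy (8), since
$$\mu_*=\frac{485}{2197}\approx0.2208,\qquad \mu_*\sqrt{2+\kappa^2}\approx0.7993<0.8 .$$
Table I lists further values, which are exact thresholds whenever (8) holds.

**Table I. Values of $\mu_\Delta(T_+,\rho_+)$**

| | $T_+=10$ | $T_+=30$ | $T_+=100$ |
|---|---|---|---|
| $\rho_+=1$ | 0.3321 | 0.1249 | 0.0392 |
| $\rho_+=2.5$ | 0.2208 | 0.0760 | 0.0231 |
| $\rho_+=5$ | 0.2036 | 0.0688 | 0.0208 |

**Open conductors.** Take $T=10$, $\rho=2.5$ and $m/n=5$, which lie in the ranges of [1]. By (10), the network of Section III-A is unstable for every $\mu\in[0.25,0.826]$. Choose $m/X_0=0.26$ and replace the stiff sources by inverters with very small gains. This unstable system arises from a balanced six-inverter microgrid by opening two conductors in each of its nine lines. The balanced microgrid has $\mu\approx0.78$ and passes the test $\mu<0.826$. Thus a certificate for the balanced model need not survive open-phase faults.

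**Delta connection.** Connect three equal single-phase inverters in a delta, with $N=0$. There is one loop, and $\Gamma=(1,\zeta^{-1},\zeta^{-2})$. Since $\Gamma\Gamma^T=0$, the harmonics in (5) decouple. A sustained oscillation exists when
$$\frac{2(1-\omega+j\rho)}\mu=\frac1{\omega(T\omega-j)}-\frac1{(2-\omega)\big(T(2-\omega)+j\big)}.$$
For $T=10$ and $\rho=2.5$ this gives $\omega\approx0.0386$ and $\mu\approx0.2216$. This standard connection comes within $0.4\%$ of the worst case.

**Four-wire feeders.** Four identical uncoupled conductors give $\chi=4$. Corollary IV.4 then yields $\mu_\chi\sim\frac{40}9(1+\rho^{-2})/T$, and this is attained by a feeder that is perfectly symmetric in the three phases. For $\rho_+=2.5$, condition (18) removes the decay once $46\%$ of the droop acts without filtering.

## VI. Conclusion

Within the parameter ranges (8), one Laplacian eigenvalue certifies the stability of every unloaded multi-conductor RL network with single- and three-phase droop inverters. The best possible threshold is given in closed form, and it is determined by a cubic describing a single sideband. It decays with the slowest filter time constant. The decay persists on wye-connected feeders with coupled phases, and it can be removed by limiting the filter phase.

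The results concern small signals at no load, with ideal inner control loops and no shunt capacitance. Loaded operating points add local terms to (2) and are not covered.

## Appendix A. Exclusion of Sustained Oscillations

We prove Lemma II.1. We use the following standard fact [17]. Let $\Psi(\epsilon)$ be a differentiable matrix family, and let $1$ be a semisimple eigenvalue of $\Psi(0)$ with spectral projection $\Pi$. Then the eigenvalues near $1$ are $1+\epsilon\ell+o(\epsilon)$, where $\ell$ ranges over the eigenvalues of $\Pi\Psi'(0)\Pi$ on the range of $\Pi$.

*Neutral directions.* Realize the frequency channel of an inverter as
$$\dot{\mathsf z}=\mathsf A\mathsf z+\mathsf b\,\epsilon mP,\qquad \dot\theta=-\mathsf c^T\mathsf z-\mathsf d\,\epsilon mP,$$
with $\mathsf A$ Hurwitz and $\mathsf d-\mathsf c^T\mathsf A^{-1}\mathsf b=1$. Realize the voltage channel likewise, with the gain at the filter input. The variables $\phi_k=\theta_k+\mathsf c_k^T\mathsf A_k^{-1}\mathsf z_k$ satisfy $\dot\phi=-\epsilon MP$.

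For $\vartheta\in\mathcal N$ we have $\vartheta^TP\equiv0$, so $\vartheta^TM^{-1}\phi$ is conserved. The state space is the direct sum of the constant shifts $\mathcal N$ and the invariant subspace $\mathcal S$ on which these conserved quantities vanish. Neither depends on $\epsilon$. It suffices to show that all Floquet multipliers on $\mathcal S$ lie inside the unit disc.

*Small gains.* At $\epsilon=0$, $\phi$ is constant and the other states converge exponentially to a periodic response. The multiplier $1$ is semisimple and all other multipliers lie inside the disc. By the fact above, the multipliers on $\mathcal S$ near $1$ are $1-2\pi\epsilon\lambda+o(\epsilon)$. Here $\lambda$ is an eigenvalue of $MK$ on the $M^{-1}$-orthogonal complement of $\mathcal N$.

By (4), $\operatorname{Re}\theta^*K\theta>0$ unless $\Gamma\theta=\bar\Gamma\theta=0$, that is, unless the real and imaginary parts of $\theta$ lie in $\mathcal N$. Hence $\operatorname{Re}\lambda>0$, and the system is stable for small $\epsilon>0$.

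*Continuation.* If stability fails at $\epsilon=1$, a multiplier on $\mathcal S$ has modulus one for some $\epsilon\in(0,1]$. System (2) is invariant under $t\mapsto t+\pi$, $i\mapsto-i$. The monodromy matrix is therefore the square of the half-period flow followed by $i\mapsto-i$. This map has an eigenvalue $e^{j\pi\omega}$ on $\mathcal S$, and after conjugation we may take $\omega\in[0,1]$. The corresponding solution has the expansion of Section II-B.

If its current vanished, all filter states would vanish and the solution would be a constant shift in the complexification of $\mathcal N$. This is impossible for a nonzero solution in $\mathcal S$. So it is a sustained oscillation, contrary to the hypothesis. ∎

## Appendix B. Sign of the Ripple Terms

We prove Lemma III.2. For $|\eta|\ge0.8$, put $\alpha_k=\operatorname{arccot}(|\eta|T_k)$, so that $\sin\alpha_k<1/4$. Conditions (11) give
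$$\frac{\mu|S_{\eta,k}|}{m_k}\le\frac{\mu\sqrt{\eta^{-2}+\kappa^2}}2\,\sin\alpha_k\le\rho_0\sin\alpha_k<\frac{\rho_0}4 .\tag{19}$$
If $\omega\ge0.8$, this covers every $\eta$. Then (7) fails at the largest $A_\nu$, which exists because $A_\nu\to0$. Hence $\omega<0.8$, and (19) covers every $\eta\ne\omega$.

*Step 1: decay of the harmonics.* This step uses only that $\gamma_\eta\le1/4$ for $\eta\ne\omega$. For $\nu\ne\omega\pm1$ we have $|\nu|\ge2$, so (7) gives
$$A_\nu\le(A_{\nu-2}+A_{\nu+2})/6 .$$
The sequences $A_{\omega+1},A_{\omega+3},\dots$ and $A_{\omega-1},A_{\omega-3},\dots$ are thus convex and tend to zero. Hence they are nonincreasing. In particular, $w_++w_->0$.

*Step 2: the lower sideband.* Let $\eta=\omega-2$, $J=I^+_\eta$ and $J'=I^-_\eta$, and write $S,D$ for $S_\eta,D_\eta$. Multiplying (5) at $\nu=\omega-1$ by $i_\nu^*$ gives
$$(I^-)^*u^-=(1-\omega+j\rho')w_-+E,\qquad E=-J^*SJ-J^*DJ',\tag{20}$$
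with $\rho'\in[\rho_-,\rho_+]$.

Equation (5) at $\nu=\omega-3$ and Step 1 give
$$2A_{\omega-3}\le\tfrac34A_{\omega-3}+\sqrt\mu\,\|DJ\|_{M^{-1}} .$$
So $\|J'\|_M\le\sqrt\mu\,A_{\omega-3}\le\mu\|DJ\|_{M^{-1}}$. By (19),
$$|J^*DJ'|\le\mu\|DJ\|^2_{M^{-1}}\le\sum_k\sin\alpha_k\,|S_k||J_k|^2 .$$
Distributing this term among the inverters, we can write
$$E=-\sum_kS_k|J_k|^2(1+e_k),\qquad |e_k|\le\sin\alpha_k ,$$
and then $|\arg(1+e_k)|\le\alpha_k$.

Now
$$-S_k=\frac{m_k/|\eta|-jn_k}{2(|\eta|T_k+j)},\qquad \arg(-S_k)=-\alpha_k-\arctan\frac{n_k|\eta|}{m_k}.$$
Since
$$\kappa|\eta|\le\tfrac12(T_k-1)|\eta|\le\tfrac12\Big(|\eta|T_k-\frac1{|\eta|T_k}\Big)=\cot2\alpha_k,$$
this argument lies in $[-\pi/2+\alpha_k,\,-\alpha_k]$. Therefore $E$ lies in the closed fourth quadrant. Moreover, $|E|\le\frac54\gamma_\eta w_-\le\frac12\rho_-w_-$.

Substitution in (20) proves (12) for the lower sideband. If $w_-=0$, both sides vanish and any admissible $z_-$ will do.

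*Step 3: the upper sideband.* Take $\eta=\omega+2$, $J=I^-_\eta$ and $J'=I^+_\eta$. In the same way,
$$(I^+)^*u^+=(1+\omega-j\rho'')w_++E,$$
with $\rho''\in[\rho_-,\rho_+]$ and $E$ given by the same formula. For $\eta>0$ the expression for $-S_k$ is conjugated. So $E$ lies in the closed first quadrant and $|E|\le\frac12\rho_-w_+$, which proves (12). ∎

## Appendix C. Comparison with the Static Network

We prove Lemma IV.3. Write $i_\pm=i_{\omega\pm1}$. Equation (5) gives
$$\begin{aligned}
(X-jR)\,i_+&=\Gamma\theta+F_+,& F_+&=-\omega Xi_+-j\Gamma V-\bar\Gamma u^-_{\omega+2},\\
(X+jR)\,i_-&=\bar\Gamma\theta+F_-,& F_-&=\omega Xi_-+j\bar\Gamma V-\Gamma u^+_{\omega-2}.
\end{aligned}$$
Let $\mathbf i$, $\mathbf i^0$ and $\mathbf F$ denote the pairs $(i_+,i_-)$, $(i^0_+,i^0_-)$ and $(F_+,F_-)$. Measure current pairs in the $X\oplus X$ norm and $\mathbf F$ in the dual norm.

Since $2jQ=I^--I^+$, (3) gives $\|Q\|_M\le\sqrt{\mu/2}\,\|\mathbf i\|$. The three terms of $\mathbf F$ then have norms at most
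$$\omega\|\mathbf i\|,\qquad \kappa\mu\max_k|f_k(j\omega)|\,\|\mathbf i\|,\qquad 2\max(\gamma_{\omega-2},\gamma_{\omega+2})\|\mathbf i\|,$$
respectively. Hence $\|\mathbf F\|\le\delta\|\mathbf i\|$.

Also $\|\mathbf i-\mathbf i^0\|\le\|\mathbf F\|$, so $\|\mathbf i^0\|\ge(1-\delta)\|\mathbf i\|>0$. By (4), $\|\mathbf i^0\|^2=2\operatorname{Re}\lambda$. Finally,
$$2(\theta^*P-\lambda)=\sum_\pm(i^0_\pm)^*(X\pm jR)(X\mp jR)^{-1}F_\pm .$$
The matrices $X^{-1/2}(X\pm jR)(X\mp jR)^{-1}X^{1/2}$ are unitary. The right side therefore has modulus at most
$$\|\mathbf i^0\|\,\|\mathbf F\|\le\delta'\|\mathbf i^0\|^2=2\delta'\operatorname{Re}\lambda .\qquad∎$$
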